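\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=0.9in, right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\erfi}{\operatorname{erfi}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{\textbf{Discounted Adaptivity Revisited: An Elementary Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the discounted regret bound of Zhang, Bombara and Yang (2024). The proof applies to their algorithm without modification and yields explicit constants for every comparator. The original argument imports an analysis of the erfi potential. We replace that analysis by one exact formula for a second derivative and one comparison with a parabola.

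We then show that if the algorithm may be changed, the surrounding reductions can be removed too. A one-line prediction rule on $\R^d$ achieves the same rate without clipping, projection or a direction learner, and its analysis rests on the inequality $e^{p-p^2}\leq 1+p$.
\end{abstract}

\section{Introduction}

A learner in a changing environment should give less weight to old data. The \emph{discounted regret} expresses this by attenuating each past loss. Zhang, Bombara and Yang \cite{ZBY24} designed an algorithm whose discounted regret against any comparator $u$ has the leading term $\norm{u}\sqrt{V_T\log(\norm{u}/\eps)}$, where $V_T$ is the discounted sum of squared gradient norms and $\eps$ is a hyperparameter. It needs no bound on the gradients or on $u$, and the logarithm does not grow with time.

Discounting is the easy part of this result, since a change of scale removes it. The difficulty lies in an undiscounted theorem from \cite{ZYCP24}, which is used as a black box. That theorem analyzes a potential built from the imaginary error function, and the algorithm wraps this potential in three reductions.

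The present work gives a complete proof with much less calculation. It starts from the following observation.
\begin{quote}
In suitable coordinates $(s,r)$, with $z=s/(2r)$, the potential has the differential $\erfi(z)\,ds-e^{z^2}dr$. Its behavior in one round is then decided by the sign of a quadratic expression.
\end{quote}

\subsection{Contribution}

We present two arguments. Each can be read without the other, and neither invokes an external regret bound.
\begin{itemize}
\item Section~\ref{section:main} reproves the main theorem of \cite[Theorem~4]{ZBY24}, for the same algorithm and in a nonasymptotic form (Theorem~\ref{theorem:main}). The whole analysis of the potential consists of Lemmas~\ref{lemma:step} and~\ref{lemma:end}. We do not need the convexity of the potential, the optimality condition for its Fenchel conjugate, or the estimates of $\erfi$ and $\erfi^{-1}$ used previously.
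\item Section~\ref{section:mixture} writes the potential as an integral of elementary functions. Truncating this integral gives a different algorithm with the same rate (Theorem~\ref{theorem:mixture}). It uses none of the three reductions, and its proof involves no special function.
\end{itemize}

\subsection{Related work}

\paragraph{The erfi potential} The closest work is \cite{ZYCP24}, which introduced the potential below, building on \cite{HLPR23,ZCP22a}. Its one step bound is proved through concavity in the increment, and we keep that strategy. There, the second derivative is bounded term by term, rewritten using a list of second order partial derivatives, and checked in two cases according to the sign of a mixed derivative. Here it is computed exactly, and a square appears. The second half of that analysis bounds a Fenchel conjugate using auxiliary lemmas on the potential, on $\erfi$ and on its inverse. Lemma~\ref{lemma:end} replaces this half. Note that \cite{ZYCP24} covers a family of tunings, while we treat the one used in \cite{ZBY24}. Our expression for the potential comes from an integration by parts that also appears in \cite{ZCP22b}.

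\paragraph{Reductions} The rescaling argument is due to \cite{ZBY24}. Their algorithm also uses gradient clipping \cite{Cut19}, the polar decomposition \cite{CO18} with \textsc{AdaGrad} \cite{DHS11,MS10} learning the direction, and a surrogate gradient enforcing a constraint \cite{CO18,Cut20}. We include the short proofs of these steps and claim no novelty for them. Undiscounted bounds of the same order are known for other algorithms, given bounds or hints on the gradient norms \cite{JC22,CM24}. For example, \cite{JC22} uses centered mirror descent and a stability lemma involving the third derivative of the regularizer.

\paragraph{Mixtures} Section~\ref{section:mixture} follows \textsc{Squint} \cite{KvE15} in integrating $e^{p-p^2}\leq 1+p$ over learning rates $\eta$, and in subtracting a constant so that an improper prior can be used. Such mixtures were brought to unconstrained learning in \cite{JO19,vdH19}, and a shrinking range of learning rates appears in \cite{MKvE19}. The hyperbolic cosine of a norm is classical in martingale inequalities \cite{Pin94}, and the reduction to collinear vectors follows \cite{MO14,OP16}. What we add is that the prior $d\eta/\eta^2$ gives exactly the rate in question, and that discarding large learning rates makes clipping unnecessary.

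\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\Pi$ for the projection onto the closed unit ball of $\R^d$, and $x_+=\max(x,0)$. Empty products equal $1$, and $0/0=0$. As in \cite{ZBY24}, $\erfi(z)=\int_0^z e^{x^2}dx$.

\section{Discounted adaptivity}\label{section:main}

\paragraph{Setting} In round $t$ the learner predicts $x_t\in\R^d$. It then observes a subgradient $g_t$ of a convex loss $l_t$ at $x_t$, together with a discount factor $\lambda_{t-1}\in(0,\infty)$. For a horizon $T$, let $\rho_t=\prod_{i=t}^{T-1}\lambda_i$, and define
\[
\reg_T(u)=\sum_{t=1}^T\rho_t\,[l_t(x_t)-l_t(u)],\qquad
V_T=\sum_{t=1}^T\norm{\rho_tg_t}^2,\qquad
G_T=\max_{t\leq T}\norm{\rho_tg_t}.
\]

\subsection{Preliminary}\label{subsection:preliminary}

Call a triple $(v,s,h)$ \emph{admissible} if $v\geq0$, $h>0$ and $s\geq-h$. For such a triple, set
\[
r=\sqrt{v+2hs+16h^2},\qquad z=\frac{s}{2r},\qquad P(v,s,h)=\erfi(z)-\frac hr\,e^{z^2}.
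\]
Algorithm~\ref{alg:main} is \cite[Algorithm~3]{ZBY24} with its two subroutines written out.\footnote{Two lines of the original pseudocode call the current discount factor $\lambda_t$. We use $\lambda_{t-1}$ throughout, in agreement with the protocol and the update formulas of that paper.}

\begin{algorithm}[ht]
\caption{The algorithm of \cite{ZBY24}, with hyperparameter $\eps>0$.\label{alg:main}}
\begin{algorithmic}[1]
\STATE Start from $v_1=s_1=h_1=m_1=0$ and any $w_1$ in the unit ball.
\FOR{$t=1,2,\ldots$}
\STATE Let $\tilde y_t=\eps P(v_t,s_t,h_t)$ if $h_t>0$, and $\tilde y_t=0$ otherwise. Let $y_t=(\tilde y_t)_+$.
\STATE Predict $x_t=y_tw_t$, then observe $g_t$ and $\lambda_{t-1}$.
\STATE Let $h_{t+1}=\max(\lambda_{t-1}h_t,\norm{g_t})$, $\ \hat g_t=g_t\lambda_{t-1}h_t/h_{t+1}$, and $p_t=\inner{\hat g_t}{w_t}$.
\STATE\label{line:skip} If $p_t\tilde y_t<p_ty_t$ (equivalently, $\tilde y_t<0<p_t$), let $c_t=0$. Otherwise let $c_t=-p_t$.
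\STATE Let $v_{t+1}=\lambda_{t-1}^2v_t+c_t^2$ and $s_{t+1}=\lambda_{t-1}s_t+c_t$.
\STATE Let $m_{t+1}=\lambda_{t-1}^2m_t+\norm{\hat g_t}^2$ and $w_{t+1}=\Pi\left(w_t-2\hat g_t/\sqrt{m_{t+1}}\right)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Rescaling} Fix $T$. Convexity gives $\reg_T(u)\leq\sum_t\inner{\rho_tg_t}{x_t-u}$. Multiply $g_t,\hat g_t,p_t,c_t,s_{t+1},h_{t+1}$ by $\rho_t$, and $v_{t+1},m_{t+1}$ by $\rho_t^2$. Since $\rho_t\lambda_{t-1}=\rho_{t-1}$, the new variables satisfy the same recursions with every discount factor equal to $1$. The predictions are unchanged, because $P(\rho^2v,\rho s,\rho h)=P(v,s,h)$ for $\rho>0$. The values of $V_T$ and $G_T$ are also unchanged. Hence it suffices to bound $\sum_t\inner{g_t}{x_t-u}$ when $\lambda_t\equiv1$.

\subsection{The potential}

On admissible triples, define
\begin{equation}\label{eq:potential}
\Phi(v,s,h)=s\erfi(z)-re^{z^2}=r\left[2\int_0^z(z-x)e^{x^2}dx-1\right].
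\end{equation}
When the first expression is differentiated, the coefficient of $dz$ is $(s-2rz)e^{z^2}=0$. Therefore
\begin{equation}\label{eq:differential}
d\Phi=\erfi(z)\,ds-e^{z^2}dr.
\end{equation}
The first lemma says that the gain from predicting $P$ covers the growth of the potential.

\begin{lemma}[One step]\label{lemma:step}
If $(v,s,h)$ is admissible, $|c|\leq h$, $s+c\geq-h$ and $\bar h\geq h$, then
\[
\Phi(v+c^2,s+c,\bar h)\leq\Phi(v,s,h)+cP(v,s,h).
\]
\end{lemma}

\begin{proof}
On admissible triples, increasing $h$ increases $r$, which decreases $\Phi$ by Eq.(\ref{eq:differential}). So take $\bar h=h$.

The allowed values of $c$ form an interval containing $0$. On it, let $f(c)=\Phi(v+c^2,s+c,h)$, and regard the corresponding $r$ and $z$ as functions of $c$. Differentiating $r^2=v+c^2+2h(s+c)+16h^2$ and $2rz=s+c$ gives
\[
rr'=h+c,\qquad rr''=1-(r')^2,\qquad 2rz'=1-2zr'.
\]
By Eq.(\ref{eq:differential}), $f'=\erfi(z)-r'e^{z^2}$. Thus $f'(0)=P(v,s,h)$, and
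\[
f''=e^{z^2}\left[z'(1-2zr')-r''\right]=\frac{e^{z^2}}{2r}\left[(1-2zr')^2+2(r')^2-2\right].
\]
We have $0\leq h+c\leq2h$, $s+c\geq-h$ and $r^2\geq\max\{14h^2,\,2h(s+c)\}$. Consequently
\[
(r')^2\leq\frac27,\qquad 2zr'=\frac{(s+c)(h+c)}{r^2}\in\left[-\frac17,1\right].
\]
The last bracket in $f''$ is therefore at most $\frac{64}{49}+\frac47-2<0$. So $f$ is concave, and $f(c)\leq f(0)+cf'(0)$.
\end{proof}

The second lemma compares the potential with the gain of a fixed magnitude $U$.

\begin{lemma}[Last step]\label{lemma:end}
Let $U\geq0$ and $a=\sqrt{\log(1+U/\eps)}$. For every admissible $(v,s,h)$,
\[
Us-\eps\Phi(v,s,h)\leq\big[\eps+(2a+1)U\big]\big[\sqrt v+(8a+12)h\big].
\]
\end{lemma}

\begin{proof}
The integral in Eq.(\ref{eq:potential}) is nonnegative for every real $z$. Keeping only its part over $[a,z]$ when $z>a$, we get $\Phi\geq r[e^{a^2}(z-a)_+^2-1]$. Hence
\[
Us-\eps\Phi\leq r\left[\eps+2Uz-(\eps+U)(z-a)_+^2\right].
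\]
If $z\geq2a+2$, then $(z-a)^2\geq(1+z/2)^2\geq\max(1,2z)$, so the bracket is nonpositive. Otherwise,
\[
r^2=v+16h^2+4hzr\leq v+16h^2+8(a+1)hr,
\]
which gives $r\leq\sqrt v+4h+8(a+1)h$. The bracket is at most $\eps+(2a+1)U$, since $2(z-a)-(z-a)_+^2\leq1$.
\end{proof}

\subsection{Main result}

Summing Lemma~\ref{lemma:step} over the rounds and applying Lemma~\ref{lemma:end} controls the magnitudes $y_t$. Adding the costs of learning the direction and of clipping gives the theorem. Appendix~\ref{section:main_detail} carries out this summation.

\begin{theorem}[Main result]\label{theorem:main}
For every $\eps>0$, horizon $T$, sequence of convex losses and positive discount factors, and comparator $u\in\R^d$, Algorithm~\ref{alg:main} satisfies
\[
\reg_T(u)\leq\big[\eps+(2a+1)\norm u\big]\big[\sqrt{V_T}+(8a+12)G_T\big]+\norm u\big(3\sqrt{V_T}+G_T\big)+G_T\max_{t\leq T}\norm{x_t},
\]
where $a=\sqrt{\log(1+\norm u/\eps)}$.
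\end{theorem}

Both assertions of \cite[Theorem~4]{ZBY24} follow, with the same coefficient $1$ on the last term. (The quantity written $\max_tx_t$ there is the largest magnitude $\max_t\norm{x_t}$.)
\begin{itemize}
\item If $\norm u\geq2\eps$, then $1\leq a^2\leq2\log(\norm u/\eps)$. With an absolute constant in $O(\cdot)$,
\[
\reg_T(u)\leq O\left(\norm u\sqrt{V_T\log(\norm u/\eps)}\ \vee\ \norm uG_T\log(\norm u/\eps)\right)+G_T\max_{t\leq T}\norm{x_t}.
\]
\item If $u=0$, then $a=0$. Since $G_T\leq\sqrt{V_T}$, we get $\reg_T(0)\leq13\eps\sqrt{V_T}+G_T\max_{t\leq T}\norm{x_t}$.
\end{itemize}

\section{Removing the reductions}\label{section:mixture}

The bookkeeping in Appendix~\ref{section:main_detail} reflects the design of Algorithm~\ref{alg:main}. We now show that the rate can be reached without it. The motivation is the identity
\[
s\erfi(z)-re^{z^2}=\frac1{\sqrt\pi}\int_0^\infty\left[\cosh(s/\theta)\,e^{-r^2/\theta^2}-1\right]d\theta,\qquad z=\frac s{2r}.
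\]
Indeed, for fixed $r$, both sides are even in $s$, equal $-r$ at $s=0$, and have second derivative $e^{z^2}/(2r)$. The potential is thus a mixture of exponential potentials, one for each learning rate $1/\theta$. Each of these is easy to analyze as long as $\theta$ is at least twice the gradient norm, which suggests discarding the smaller $\theta$.

\paragraph{Prediction rule} Let $S_0=0$ and $S_t=\lambda_{t-1}S_{t-1}-g_t$. Predict $x_{t+1}=0$ if $S_t=0$, and otherwise
\begin{equation}\label{eq:mixture}
x_{t+1}=\eps\,\frac{S_t}{\norm{S_t}}\int_{2G_t}^\infty\sinh\left(\frac{\norm{S_t}}\theta\right)e^{-V_t/\theta^2}\,\frac{d\theta}\theta.
\end{equation}
This is the entire algorithm. Its guarantee is proved in Appendix~\ref{section:mixture_detail}.

\begin{theorem}\label{theorem:mixture}
In the setting of Theorem~\ref{theorem:main}, with $L=\log(4+4\norm u/\eps)$, the rule Eq.(\ref{eq:mixture}) satisfies
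\[
\reg_T(u)\leq(\eps+\norm u)\left(5\sqrt{V_TL}+4G_TL\right)+G_T\max_{t\leq T}\norm{x_t}.
\]
\end{theorem}

This has the same order as Theorem~\ref{theorem:main}, both for $\norm u\geq2\eps$ and for $u=0$. The price is a larger leading constant, and a scalar integral in each round in place of a call to $\erfi$.

\section{Conclusion}

The discounted regret bound of \cite{ZBY24} follows from two elementary facts about its potential: it is concave along the path of one update, and it lies above a shifted parabola in $z$. Viewing the potential as a mixture leads further to an algorithm that needs only the three discounted statistics $S_t$, $V_t$ and $G_t$. We have not studied how that algorithm performs in practice.

\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{section:main_detail} derives Theorem~\ref{theorem:main} from Lemmas~\ref{lemma:step} and~\ref{lemma:end}. Appendix~\ref{section:mixture_detail} proves Theorem~\ref{theorem:mixture} and is not needed for the main result.

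\section{Detail of Section~\ref{section:main}}\label{section:main_detail}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
By Section~\ref{subsection:preliminary}, take $\lambda_t\equiv1$. We may assume $h_{T+1}=G_T>0$, since otherwise all gradients vanish. The definitions give
\[
|c_t|\leq\norm{\hat g_t}\leq\min(h_t,\norm{g_t}),\qquad\norm{g_t-\hat g_t}\leq h_{t+1}-h_t.
\]
In particular, $v_{T+1}\leq m_{T+1}\leq V_T$.

Write $u=Uw$ with $U=\norm u$ and $\norm w=1$. In both cases of Line~\ref{line:skip} we have $p_t(y_t-U)\leq c_t(U-\tilde y_t)$. In the first case this reads $-p_tU\leq0$, and in the second it reads $p_ty_t\leq p_t\tilde y_t$. Since $\inner{\hat g_t}{x_t-u}=p_t(y_t-U)+U\inner{\hat g_t}{w_t-w}$, it follows that
\[
\inner{g_t}{x_t-u}\leq\underbrace{c_t(U-\tilde y_t)}_{\text{magnitude}}+\underbrace{U\inner{\hat g_t}{w_t-w}}_{\text{direction}}+\underbrace{(h_{t+1}-h_t)(U+\norm{x_t})}_{\text{clipping}}.
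\]
We sum each term over $t\leq T$.

\emph{Magnitude.} First, $s_{t+1}\geq-h_t$ for all $t$, by the induction of \cite{ZYCP24}. If $s_t>0$, this follows from $|c_t|\leq h_t$. If $-h_t\leq s_t\leq0$, then either $h_t=0$ or $\tilde y_t<0$, and in both cases $c_t\geq0$. As $h_t$ is nondecreasing, every state with $h_t>0$ is admissible.

Let $\Phi_t=\Phi(v_t,s_t,h_t)$ if $h_t>0$, and $\Phi_t=0$ otherwise. Then $\eps(\Phi_{t+1}-\Phi_t)\leq c_t\tilde y_t$. For $h_t>0$ this is Lemma~\ref{lemma:step}. For $h_t=0$ we have $v_{t+1}=s_{t+1}=0$, so $\Phi_{t+1}=-4h_{t+1}\leq0$. Summing and applying Lemma~\ref{lemma:end},
\[
\sum_{t=1}^Tc_t(U-\tilde y_t)\leq Us_{T+1}-\eps\Phi_{T+1}\leq\big[\eps+(2a+1)U\big]\big[\sqrt{V_T}+(8a+12)G_T\big].
\]

\emph{Direction.} The projection does not increase the distance to $w$, so expanding the square gives
\[
\inner{\hat g_t}{w_t-w}\leq\frac{\sqrt{m_{t+1}}}4\left(\norm{w_t-w}^2-\norm{w_{t+1}-w}^2\right)+\frac{\norm{\hat g_t}^2}{\sqrt{m_{t+1}}}.
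\]
The first terms sum to at most $\sqrt{m_{T+1}}$, since $m_t$ is nondecreasing and $\norm{w_t-w}^2\leq4$. The last term is at most $2(\sqrt{m_{t+1}}-\sqrt{m_t})$. The direction therefore contributes at most $3U\sqrt{V_T}$.

\emph{Clipping.} The increments $h_{t+1}-h_t$ are nonnegative and sum to $G_T$, so this term contributes at most $G_T(U+\max_{t\leq T}\norm{x_t})$. Adding the three bounds proves the theorem.
\end{proof}

\section{Detail of Section~\ref{section:mixture}}\label{section:mixture_detail}

For $|p|\leq\frac12$ we have $e^{p-p^2}\leq1+p$, because $\log(1+p)-p+p^2$ vanishes at $0$ and has derivative $p(1+2p)/(1+p)$. We need the following vector form.

\begin{lemma}\label{lemma:cosh}
If $\alpha\geq0$, $w$ is a unit vector and $\norm\delta\leq\frac12$, then
\[
e^{-\norm\delta^2}\cosh\norm{\alpha w+\delta}\leq\cosh\alpha+\inner\delta w\sinh\alpha.
\]
\end{lemma}

\begin{proof}
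Fix $\alpha$ and $\norm\delta$, and view both sides as functions of $p=\inner\delta w\in[-\norm\delta,\norm\delta]$. The right side is affine. The left side is convex, since $\norm{\alpha w+\delta}^2=\alpha^2+2\alpha p+\norm\delta^2$ and $\cosh\sqrt x$ has nonnegative Taylor coefficients. So it suffices to check $p=\pm\norm\delta$, where the left side equals
\[
\tfrac12e^{\alpha}e^{p-p^2}+\tfrac12e^{-\alpha}e^{-p-p^2}\leq\tfrac12e^\alpha(1+p)+\tfrac12e^{-\alpha}(1-p)=\cosh\alpha+p\sinh\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:mixture}]
Eq.(\ref{eq:mixture}) is invariant under $(S_t,V_t,G_t)\mapsto(\rho S_t,\rho^2V_t,\rho G_t)$. As in Section~\ref{subsection:preliminary}, we may therefore take $\lambda_t\equiv1$, and we may assume $G_T>0$. Set $V_0=G_0=0$. For $\theta>0$, define
\[
W_t(\theta)=\cosh\left(\frac{\norm{S_t}}\theta\right)e^{-V_t/\theta^2},\qquad
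b_t(\theta)=\frac{S_t}{\theta\norm{S_t}}\sinh\left(\frac{\norm{S_t}}\theta\right)e^{-V_t/\theta^2}
\]
if $\theta\geq2G_t$, and let both be zero otherwise. Then $W_0=1$ and $G_t\norm{b_t}\leq W_t$. Also $x_{t+1}=\eps\int_0^\infty b_t\,d\theta$, and $\norm{x_{t+1}}=\eps\int_0^\infty\norm{b_t}d\theta$ because the vectors $b_t(\theta)$ share one direction.

For every $\theta$,
\[
\inner{g_t}{b_{t-1}}\leq W_{t-1}-W_t+(G_t-G_{t-1})\norm{b_{t-1}}.
\]
If $\theta\geq2G_t$, this follows from Lemma~\ref{lemma:cosh} with $\alpha w=S_{t-1}/\theta$ and $\delta=-g_t/\theta$, even without the last term. If $\theta<2G_t$, then $W_t=0$, so the right side is at least $G_t\norm{b_{t-1}}$. Sum over $t$ and integrate against $\eps\,d\theta$ to obtain
\begin{equation}\label{eq:wealth}
\sum_{t=1}^T\inner{g_t}{x_t-u}\leq\norm u\norm{S_T}+\eps\int_0^\infty(1-W_T)\,d\theta+G_T\max_{t\leq T}\norm{x_t}.
\end{equation}
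The integral converges, since $1-W_T$ is bounded and is $O(\theta^{-2})$ at infinity.

Let $\beta=2G_T+\sqrt{V_T/L}$ and $E=\norm{S_T}/(2\beta)-V_T/\beta^2$. We have $W_T\geq0$ on $(0,\beta)$, $W_T\geq\frac12e^E$ on $[\beta,2\beta]$, and $W_T\geq1-V_T/\theta^2$ on $(2\beta,\infty)$. Hence
\[
\eps\int_0^\infty(1-W_T)\,d\theta\leq2\eps\beta+\frac{\eps V_T}{2\beta}-\frac{\eps\beta}2e^E.
\]
Let $M=\eps+\norm u$, so that $e^L=4M/\eps$. The tangent bound $e^E\geq e^L(1+E-L)$ gives
\[
\frac{\eps\beta}2e^E\geq2M\beta+M\norm{S_T}-\frac{2MV_T}\beta-2M\beta L.
\]
Since $\eps\leq M$ and $\norm u\leq M$, the first two terms on the right of Eq.(\ref{eq:wealth}) total at most
\[
M\left(2\beta L+\frac{5V_T}{2\beta}\right)\leq M\left(4G_TL+5\sqrt{V_TL}\right).\qedhere
\]
\end{proof}

\end{document}
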